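Claude

*Autonomous unpublished manuscript*

Article

# Consistency of Deviance-Split Random Forests for Count Regression: A Short Proof and a Counterexample

**Abstract**

Olaniran et al. state that a Random Forest grown by Poisson deviance is $L^2$-consistent whenever the log-mean is Lipschitz, the splits are balanced, and the stopping size satisfies $k_n\to\infty$ and $k_n/n\to0$. This statement cannot be proved at full strength, because it is false: we give a model that meets every assumption and has integrated squared error at least $1/9$ with probability tending to one. We also give a short proof of a corrected theorem in fixed dimension. If candidate coordinates are drawn with replacement, consistency holds for every value of mtry. If they are drawn without replacement, it holds over the whole model class exactly when $\mathrm{mtry}\le2$, and for every mtry when the log-mean is additive. The proof rests on one count of tree partitions. It allows $k_n$ to grow arbitrarily slowly, needs neither sample splitting nor truncation, and covers Negative Binomial responses as well.

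**Keywords:** Random Forest; count regression; deviance; consistency; data-dependent partitions

**MSC:** 62G08; 62G20

## 1. Introduction

Counts are a common response in genomics, insurance and epidemiology, and their means often depend on the covariates in ways that a linear predictor misses. Random Forests [1] provide a flexible alternative. Olaniran et al. [2] grow them with Poisson or Negative Binomial deviance, and their main theoretical result (Theorem 1 of [2]) asserts $L^2$-consistency. Its proof has two gaps. It infers that a deep cell has small diameter, although some coordinates may never be cut. It also applies a law of large numbers inside a leaf that was selected using the same responses.

Classical results on data-dependent partitions handle the second difficulty by counting partitions, but they assume that cells shrink [3]. Bourel [4] carries this approach over to Bregman losses. Shrinkage follows when splits are balanced and every coordinate is cut with probability bounded below, as shown by Meinshausen [5] and by Wager and Athey [6]. Bettinger et al. [7] treat such trees without sample splitting, for sub-Gaussian noise and leaves much larger than $\log n$. For greedy squared-error splits, Scornet et al. [8] and Klusowski and Tian [9] prove consistency in additive models, again with logarithmic restrictions on the size of the tree.

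Negative results are also available. Biau et al. [10] exhibit an inconsistent forest classifier, Tan et al. [11] prove high-dimensional lower bounds for greedy trees, and Chetverikov et al. [12] prove inconsistency for fixed node sizes. The closest precedent for our counterexample is Ferreira [13], who argues by intuition and simulation that variables with marginal effects crowd out a pair of variables acting only through their interaction; see also [14]. We use that mechanism.

The objective of this study is to determine what is true in Theorem 1 of [2] and to prove it as simply as possible. Theorem 1 below is the corrected statement, and Theorem 2 refutes the original one. The main simplification is to encode a tree by its leaf counts instead of its thresholds. For $M$ leaves, this replaces the usual complexity $M\log(pn)$, as in [15], by a quantity of order $M\log(p(1+n/M))$. No lemma of [2] is used.

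## 2. Mathematical Foundation

### 2.1. Model Specification and Splitting Criteria

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$. Given $\mathbf X=\mathbf x$, the response is Poisson or Negative Binomial with mean $\mu_0(\mathbf x)=e^{f_0(\mathbf x)}$ and variance $V(\mu_0(\mathbf x))$. Here $V(u)=u+u^2/\theta$, the dispersion $\theta\in(0,\infty]$ is fixed, and $\theta=\infty$ is the Poisson case.

Write $P$ for the law of $(\mathbf X,Y)$ and $P_n$ for the empirical law, and abbreviate $P(\mathbf X\in A)$ to $P(A)$. The population and sample means of a cell $A$ are
$$\mu_A=\frac{P(Y1_A)}{P(A)},\qquad \hat\mu_A=\frac{P_n(Y1_A)}{P_n(A)}.$$
The symbols $\mathbb P$ and $\mathbb E$ refer jointly to the sample, the randomization and an independent test point $\mathbf X$.

In both families, the unit deviance is
$$d(a,b)=2\int_b^a\frac{a-u}{V(u)}\,du,$$
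with $d(0,0)=0$. For Poisson responses, this equals $2\{a\log(a/b)-a+b\}$. Bounding the integrand gives
$$\frac{(a-b)^2}{V(a\vee b)}\le d(a,b)\le\frac{(a-b)^2}{V(a\wedge b)},\qquad d(a,1)\le2+a^2. \tag{1}$$
Since $d(a,b)-d(a,w)$ is affine in $a$, a nonnegative variable $W$ with mean $w$ satisfies
$$\mathbb E\,d(W,b)=\mathbb E\,d(W,w)+d(w,b). \tag{2}$$

The deviance of a node is $\mathcal D(A)=\sum_{\mathbf X_i\in A}d(Y_i,\hat\mu_A)$. A cut $(j,t)$ divides $A$ into $A^-=A\cap\{x_j\le t\}$ and $A^+=A\setminus A^-$. It is *admissible* if both parts contain observations. By (2), its gain is
$$G(A;j,t):=\frac{\mathcal D(A)-\mathcal D(A^-)-\mathcal D(A^+)}n=\sum_{\pm}P_n(A^\pm)\,d(\hat\mu_{A^\pm},\hat\mu_A). \tag{3}$$

### 2.2. Theoretical Properties

#### 2.2.1. Forest Construction

We use the construction in Section 2.2.2 of [2]. A node with fewer than $k_n$ observations is a leaf. At any other node, $m=\mathrm{mtry}$ candidate coordinates are drawn uniformly, independently of the sample and of earlier draws. An admissible cut of largest gain along these coordinates is then made. Ties are broken by any measurable rule that does not use future draws.

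Let $A_T(\mathbf x)$ be the leaf of the tree $T$ containing $\mathbf x$. The tree predicts $\hat\mu_T(\mathbf x)=\hat\mu_{A_T(\mathbf x)}$. The forest $\hat\mu_n$ averages $B=B_n$ trees that are i.i.d. given the sample.

Algorithm 1 of [2] draws the candidates without replacement, while the wording of its Section 2.2.2 also permits replacement. We treat both schemes.

#### 2.2.2. Assumptions

The numbering is that of [2].

- (A1) **Design:** $\mathbf X$ has a density lying between $c_{\min}>0$ and $c_{\max}<\infty$.
- (A2) **Smoothness:** $f_0$ is $L$-Lipschitz.
- (A3) **Moments:** $\mathbb EY^2<\infty$. In fact, the model and (A2) give moments of every order.
- (A4) **Leaf size:** $k_n\to\infty$ and $k_n/n\to0$.
- (A5) **Randomization:** $1\le m\le p$.
- (A6) **Balance:** For some $\gamma\in(0,1/2)$, with probability tending to one, every split on the path to $A_T(\mathbf X)$ is *$\gamma$-balanced*, meaning that each child receives at least a fraction $\gamma$ of the parent's observations.

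Assumption (A5) in [2] also asks that $m=o(p)$, which has content only when $p$ grows with $n$. That case is covered in Section 2.3. Until then, $p$ and the law $P$ are fixed. Throughout, $K=\max(1,\sup\mu_0)$, and $C$ denotes constants that do not depend on $n$.

#### 2.2.3. Consistency

**Definition 1** (Unions of leaves). *Let $\mathcal U_r$ consist of all unions of at most $r$ leaves of a single axis-parallel tree, which may have any size. Set*
$$\delta(r)=\sup_{U\in\mathcal U_r}\big\{|(P_n-P)(U)|+|(P_n-P)(Y1_U)|\big\},\qquad\delta=\delta(1).$$

Every box that can occur as a node belongs to $\mathcal U_1$. For such a box $A$,
$$|(P_n-P)((Y-a)1_A)|\le K\delta\qquad(0\le a\le K). \tag{4}$$

We use one standard result, symmetrization combined with the finite maximal inequality ([16], Lemma 2.3.1; [17], Lemma 5.2). If a countable class $\mathcal U$ picks out at most $S$ subsets of any $n$ points, and $Z$ is a function of $(\mathbf X,Y)$, then
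$$\mathbb E\sup_{U\in\mathcal U}|(P_n-P)(Z1_U)|\le\sqrt{8\,\mathbb EZ^2\,\log(2S)/n}. \tag{5}$$
This applies to $\mathcal U_r$, since restricting to rational thresholds does not change the supremum.

**Lemma 1** (Counting by leaf sizes). *For $0<r\le n$,*
$$\mathbb E\,\delta(r)\le C_0\,p\,(r/n)^{1/3},$$
*where $C_0$ depends only on an upper bound for $\mathbb EY^2$.*

**Proof.** For $r<1$ we have $\delta(r)=0$, so assume that $r$ is a positive integer. Given at most $r$ leaves of a tree, retain only the cuts that have a selected leaf on each side. This gives a tree with at most $r$ cells, each containing one selected leaf. A box inside a cell can be isolated by $2p$ further cuts. Hence every $U\in\mathcal U_r$ is a union of leaves of a tree with exactly $M=(2p+1)r$ leaves, some possibly empty.

Fix $n$ points. Record the shape of this tree, the coordinate cut at each node, which leaves belong to $U$, and the number of points in each leaf. The leaf counts determine how many points go left at each cut, and these are the points of the node with the smallest values of the recorded coordinate. Working down from the root, the record therefore determines which points lie in $U$. Thus
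$$S\le4^Mp^M2^M\binom{n+M}{M}\le\{8ep(1+n/M)\}^M.$$
Since $\log(1+x)\le3x^{1/3}$ and $M\le3pr$,
$$\frac{\log(2S)}n\le\frac Mn\log(16ep)+3\Big(\frac Mn\Big)^{2/3}\le Cp^2\Big(\frac rn\Big)^{2/3},$$
with $C$ absolute. Apply (5) with $Z=1$ and $Z=Y$. $\square$

**Lemma 2** (Leaf means). *Under (A1)–(A6), the variables $\hat\mu_T(\mathbf X)^2$ are uniformly integrable, and $\hat\mu_T(\mathbf X)-\mu_{A_T(\mathbf X)}\to0$ in probability.*

**Proof.** For $t\ge1$, let $U=\{\hat\mu_T>t\}$. Jensen's inequality in each leaf gives $P_n(U)\le t^{-12}P_nY^{12}$. Hence $P_n(U)\le t^{-9}$, except with probability at most $t^{-3}\mathbb EY^{12}$. Every leaf contains an observation, so $P_n(U)\le t^{-9}$ forces $U$ to have at most $nt^{-9}$ leaves. By Lemma 1,
$$\mathbb P(\hat\mu_T(\mathbf X)>t)=\mathbb E\,P(U)\le t^{-3}\mathbb EY^{12}+t^{-9}+\mathbb E\,\delta(nt^{-9})\le Ct^{-3},$$
uniformly in $n$ and $t$. This proves uniform integrability.

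Call a leaf *large* if it contains at least $\gamma k_n$ observations. There are at most $r=n/(\gamma k_n)$ large leaves, and $A_T(\mathbf X)$ is large with probability tending to one by (A6). For each leaf,
$$P_n(A)(\hat\mu_A-\mu_A)=(P_n-P)(Y1_A)-\mu_A(P_n-P)(A).$$
Grouping the leaves by the sign of each term on the right gives
$$\sum_{A\text{ large}}P_n(A)\,|\hat\mu_A-\mu_A|\le4K\delta(r).$$
The union $U'$ of the large leaves with $|\hat\mu_A-\mu_A|>\varepsilon$ therefore satisfies
$$P(U')\le P_n(U')+\delta(r)\le(4K/\varepsilon+1)\,\delta(r).$$
Finally, $\mathbb E\,\delta(r)\le Ck_n^{-1/3}\to0$. $\square$

It remains to control the approximation error. Let $A_\ell$ be the node of depth $\ell$ containing $\mathbf X$, or its leaf if the path ends earlier. Write $h_j(A)$ for the length of side $j$ of $A$, and put
$$b_\ell=\mathbb E(\mu_0(\mathbf X)-\mu_{A_\ell})^2.$$
Refining a partition improves its $L^2$ projection, so $b_\ell$ is nonincreasing in $\ell$ and
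$$\mathbb E(\mu_0(\mathbf X)-\mu_{A_T(\mathbf X)})^2\le b_\ell\quad\text{for every }\ell. \tag{6}$$
The next lemma applies the argument of [5,6] to a product of sides.

**Lemma 3** (Shrinking sides). *Assume (A1)–(A6). Let $J$ be a set of coordinates that contains all the candidates of a node with positive probability. There is a constant $\lambda<1$ such that, for every $\ell$,*
$$\limsup_{n\to\infty}\ \mathbb E\prod_{j\in J}h_j(A_\ell)\le\lambda^\ell.$$

**Proof.** With probability tending to one, the path to $\mathbf X$ is balanced and $\gamma^\ell\ge\max(2\delta,k_n/n)$. On this event, the path has at least $\ell$ splits, and each of the first $\ell$ satisfies
$$P(A^\pm)\ge\tfrac12P_n(A^\pm)\ge\tfrac\gamma2P_n(A)\ge\tfrac\gamma4P(A).$$
By (A1), both children have at least a fraction $\eta=\gamma c_{\min}/(4c_{\max})$ of the parent's volume. The side that is cut is therefore multiplied by at most $1-\eta$.

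Let $N$ count the first $\ell$ draws along the path whose candidates all lie in $J$, adding fresh draws if the path ends early. Then $N$ is binomial with parameters $\ell$ and $q\ge p^{-p}$. On the event above, the product is at most $(1-\eta)^N$, and it is always at most $1$. Since $\mathbb E(1-\eta)^N=(1-q\eta)^\ell$, we may take $\lambda=1-p^{-p}\eta$. $\square$

These three lemmas suffice for sampling with replacement. The other cases use the splitting criterion. The idea of testing the residual against an additive function, written as a mixture of steps, comes from Klusowski and Tian ([9], Lemma 7.1).

**Lemma 4** (Deviance detects additive variation). *Let $\rho(A)$ be the uniform distance on $A$ from $f_0$ to the functions $g(\mathbf x)=\sum_jg_j(x_j)$ whose components are $L$-Lipschitz on $[0,1]$. Under (A1)–(A5), there is a constant $C$ such that, for every $N\ge1$,*
$$\limsup_{n\to\infty}b_{2N}\le CN^{-1/2}+K^2\limsup_{n\to\infty}\mathbb E\,\rho(A_N).$$

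**Proof.** For a node $A$, put $Z=Y-\mu_A$ and $R(A)=\sup_{j,t}|P(Z1_{A^-})|$. For $0<a,b\le K$, we have $(a-b)^2\le K(a-b)(\log a-\log b)$. Since $\mu_0-\mu_A$ has mean zero on $A$,
$$P\big((\mu_0-\mu_A)^21_A\big)\le K\,P\big((\mu_0-\mu_A)f_01_A\big)\le KpL\,R(A)+K^2\rho(A)P(A). \tag{7}$$
For the second inequality, write $f_0=g+(f_0-g)$ and $g_j(x_j)=g_j(1)-\int_0^1g_j'(t)1\{x_j\le t\}\,dt$, and take the infimum over $g$.

If $A$ is a leaf, then $R(A)\le KP(A)\le K(k_n/n+\delta)$. Otherwise, let $G^*(A)$ be the largest gain over all $p$ coordinates. By (4) and $P(Z1_A)=0$, the number $P(Z1_{A^-})$ is within $2K\delta$ of
$$Q=P_n(Z1_{A^-})-\frac{P_n(A^-)}{P_n(A)}P_n(Z1_A).$$
For an inadmissible cut, $Q=0$. For an admissible cut, $Q=P_n(A^-)(\hat\mu_{A^-}-\hat\mu_A)$. Then (1), (3) and Jensen's inequality for the convex function $V$ give
$$Q^2\le G(A;j,t)\,P_n(A^-)\,V(\hat\mu_{A^-}\vee\hat\mu_A)\le G^*(A)\,P_n(V(Y)1_A).$$
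Let $\Gamma_\ell$ be the sum of $G^*(A)$ over the internal nodes of depth $\ell$. Sum (7) over the at most $2^\ell$ cells of the tree stopped at depth $\ell$. The Cauchy–Schwarz inequality yields
$$b_\ell\le KpL\Big\{\sqrt{\mathbb EV(Y)\,\mathbb E\Gamma_\ell}+2^\ell K(2\,\mathbb E\delta+k_n/n)\Big\}+K^2\,\mathbb E\rho(A_\ell). \tag{8}$$

A best coordinate is a candidate with probability at least $1/p$. The realized gain at $A$ therefore has conditional mean at least $G^*(A)/p$. The realized gains telescope, and their total is at most $\mathcal D([0,1]^p)/n$. By (2) and (1), this is at most $P_n\,d(Y,1)\le2+P_nY^2$. Hence
$$\sum_{\ell\ge0}\mathbb E\Gamma_\ell\le p\,(2+\mathbb EY^2).$$
For each $n$, some $\ell\in[N,2N)$ thus has $\mathbb E\Gamma_\ell\le C/N$. Use (8) at this depth, together with $b_{2N}\le b_\ell$ and $\rho(A_\ell)\le\rho(A_N)$, and let $n\to\infty$. $\square$

**Theorem 1** (Consistency of Poisson and Negative Binomial forests). *Let $p$ be fixed and assume (A1)–(A6). Suppose that one of the following holds:*

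- *(a) the candidates are drawn with replacement;*
- *(b) $m\le2$;*
- *(c) $f_0(\mathbf x)=\sum_jf_j(x_j)$.*

*Then, for every sequence $B_n\ge1$,*
$$\lim_{n\to\infty}\mathbb E\big(\hat\mu_n(\mathbf X)-\mu_0(\mathbf X)\big)^2=0.$$

**Proof.** By convexity, it suffices to treat one tree. By Lemma 2 and (6), it then suffices to show that $\limsup_nb_\ell\to0$ as $\ell\to\infty$.

In case (a), Lemma 3 applies to every singleton $J$. Since $\mu_0$ is $KL$-Lipschitz, $b_\ell\le K^2L^2\sum_j\mathbb Eh_j(A_\ell)$, and the claim follows.

In case (c), which includes $p=1$, we have $\rho=0$, and Lemma 4 gives the claim.

In case (b) with $p\ge2$, Lemma 3 applies to every pair $J$. Freeze all arguments of $f_0$ at a point of $A$, except the one along the longest side. This produces a function of one variable whose error on $A$ is at most $L\sqrt p$ times the second-longest side. Hence
$$\rho(A)^2\le pL^2\sum_{i<j}h_i(A)h_j(A).$$
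Thus $\limsup_n\mathbb E\rho(A_N)\le C\lambda^{N/2}$, and Lemma 4 completes the proof. $\square$

### 2.3. Why Does the Unrestricted Statement Fail?

Let $\mathbf X$ be uniform on $[0,1]^p$, and set
$$\mu_0(\mathbf x)=2+\psi(\mathbf x)+\frac1p\sum_{j=3}^px_j,\qquad\psi(\mathbf x)=(2x_1-1)(2x_2-1),\qquad k_n=\Big\lceil\frac n{\log n}\Big\rceil. \tag{9}$$
Then $1\le\mu_0\le4$, and $f_0=\log\mu_0$ is $3$-Lipschitz. Thus (A1)–(A4) hold with constants independent of $p$.

**Theorem 2** (Inconsistency with balanced splits). *Consider model (9) in either of two settings:*

- *(i) $3\le m\le p\le(\log n)^3$, the candidates are drawn without replacement, and $B_n$ is arbitrary;*
- *(ii) $p=\lfloor(\log n)^3\rfloor$ and $B_n=\lceil\log n\rceil$, with any $m\ge1$ and either sampling scheme.*

*With probability tending to one, every split in the forest is $\tfrac1{11}$-balanced and*
$$\int_{[0,1]^p}(\hat\mu_n-\mu_0)^2\,d\mathbf x\ge\frac19.$$

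**Proof.** Let $\Omega_n$ be the event that $\delta\le n^{-1/4}$ and $\max_iY_i\le(\log n)^2$. Its probability tends to one, by Lemma 1 and because $Y$ has an exponential moment bounded uniformly in $p$. We work on $\Omega_n$ with $n$ large.

*Empirical and population gains are close.* Put $H_n(A)=P_n(A)d(\hat\mu_A,1)$ and $H(A)=P(A)d(\mu_A,1)$, each being zero when the corresponding mass is zero. If $P(A)\le10\delta$, both are at most $C\delta(\log n)^4$ by (1). If $P(A)>10\delta$, then (4) gives
$$|\hat\mu_A-\mu_A|\le4\delta/P_n(A)\le1/2.$$
Since $d(\cdot,1)$ is bounded and Lipschitz on $[1/2,9/2]$, in this case $|H_n(A)-H(A)|\le C\delta$.

By (2), $G=H_n(A^-)+H_n(A^+)-H_n(A)$. The same identity with $H$ holds for the population gain $\bar G=\sum_\pm P(A^\pm)d(\mu_{A^\pm},\mu_A)$. Therefore, for all boxes and admissible cuts,
$$|G-\bar G|\le n^{-1/5}. \tag{10}$$

*The interaction is never selected.* Consider a node $A=[0,1]^2\times A'$ with at least $k_n$ observations. Every side satisfies $h_j(A)\ge P(A)\ge1/(2\log n)$. A cut along coordinate $1$ or $2$ leaves $\psi$ with mean zero in both children, so $\bar G=0$.

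Now cut a side $j\ge3$ at a fraction $s$ of its length. The parent and child means lie in $[2,3]$, and the child means differ by $h_j(A)/(2p)$. Since $V(3)/V(2)\le9/4$, inequality (1) gives
$$\tfrac49s(1-s)w_j\le\bar G\le s(1-s)w_j,\qquad w_j:=\frac{P(A)h_j(A)^2}{4p^2V(2)}\ge\frac{1}{32V(2)(\log n)^9}. \tag{11}$$
The midpoint cut is admissible because $P(A)/2>\delta$, and it has $\bar G\ge w_j/9$. A cut with $s\notin[1/10,9/10]$ has $\bar G\le w_j/10$. The difference $w_j/90$ exceeds $2n^{-1/5}$.

By (10), if any candidate is at least $3$, the selected cut therefore has $j\ge3$ and $s\in[1/10,9/10]$. Its children again have the form $[0,1]^2\times A''$, and
$$P_n(A^\pm)\ge\frac{P(A)}{10}-\delta\ge\frac{P(A)+\delta}{11}\ge\frac{P_n(A)}{11}.$$

*Induction from the root.* In setting (i), every draw contains a candidate $j\ge3$. In setting (ii), a draw fails to contain one with probability at most $2/p$. Until the first failure, all nodes hold at least $k_n/11$ observations, so each tree makes at most $11\log n$ draws. The probability of any failure in the forest is thus at most $22B_n(\log n)/p\to0$.

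In the absence of a failure, all splits are balanced and $\hat\mu_n$ depends only on $x_3,\dots,x_p$. The function $\psi$ is orthogonal to every function of these coordinates. The integrated squared error is therefore at least $\int\psi^2=1/9$. $\square$

**Remark 1** (Relation to the original statement). *Setting (i) includes fixed $p$. It also includes $p\to\infty$ arbitrarily slowly with the default $m=\lfloor\log p\rfloor$ of [2], for which $m=o(p)$. Theorems 1 and 3 of [2] therefore fail under either reading of the dimension. So does its Lemma 1, since every leaf above has two sides of length one.*

### 2.4. Technical Remarks on Balance and Resampling

So far, (A6) has been an assumption about the outcome of an unconstrained search. It can instead be enforced by admitting only $\gamma$-balanced cuts. This changes the range of valid values of $m$.

**Proposition 1** (Enforced balance). *Fix $p$ and $\gamma\in(0,1/2)$, and admit only $\gamma$-balanced cuts. With replacement, the forest is consistent under (A1)–(A4) for every $m$. Without replacement, it is consistent for all models and sequences satisfying (A1)–(A4) if and only if $m=1$.*

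**Proof.** Balanced cuts exist along every coordinate once $k_n$ is large, so (A6) holds. Lemmas 1–3 and case (a) of Theorem 1 never use the splitting criterion. They give both positive assertions, because the two sampling schemes agree when $m=1$.

For $m\ge2$ without replacement, keep the design and $k_n$ of (9), and take
$$\mu_0(\mathbf x)=2+\psi(x_1)+\frac1p\sum_{j=2}^px_j,\qquad\psi(u)=\sin(4\pi u/\gamma)\,1\{u\le\gamma/2\}.$$
On $\Omega_n$, consider a node $A=[0,1]\times A'$ with at least $k_n$ observations. Bounds (10) and (11) hold as before, the latter for $j\ge2$. A balanced cut along coordinate $1$ has threshold $t\ge\gamma-2\delta/P(A)>\gamma/2$, so $\bar G=0$. Some candidate has $j\ge2$. Its midpoint cut is $\gamma$-balanced for large $n$ and has $\bar G\ge w_j/9>2n^{-1/5}$. Coordinate $1$ is therefore never cut, and the integrated squared error is at least $\int\psi^2=\gamma/4$. $\square$

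**Remark 2** (Bootstrap samples). *Theorem 1 also holds when each tree uses a bootstrap sample, with observations counted by multiplicity. Let $P_n$ denote the bootstrap law. Applying (5) once to the data and once conditionally on the data gives Lemma 1 with $2C_0$. The only other change is that a node containing copies of a single observation must be a leaf. Such a node has $P_n(A)\le\delta$, so it does not arise in the event used for Lemma 3, and it satisfies $R(A)\le2K\delta$ in Lemma 4. Theorem 2 also persists for $B_n=\lceil\log n\rceil$, because $\Omega_n$ fails for each tree with probability $O(n^{-1/12}(\log n)^3)$.*

## 3. Discussion of Results

Table 1 summarizes the answer in fixed dimension.

**Table 1.** Whether consistency holds for all models and stopping sizes allowed by the assumptions.

| Candidate sampling | Balance assumed, as in [2] | Balance enforced |
|---|---|---|
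| With replacement, any $m$ | Yes | Yes |
| Without replacement, $m=1$ | Yes | Yes |
| Without replacement, $m=2$ | Yes | No |
| Without replacement, $m\ge3$ | No | No |

The proof is short because Lemma 1 serves three purposes. With $r=1$, it compares sample and population quantities near the root. With $r=n/(\gamma k_n)$, it controls all large leaves at once, however they were chosen. With $r=nt^{-9}$, it controls the tails of the predictor. These three uses replace the truncation and covering-number arguments behind [8,9], along with their logarithmic conditions. The only outside result needed is (5).

The value $m=2$ is critical for a geometric reason. Two candidates force all but one side of a cell to shrink. The mean on that cell is then nearly a function of one variable, whose variation a single cut can detect. With three candidates, two sides can stay long, which leaves room for an interaction that no single cut detects.

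## 4. Conclusions

The main consistency theorem of [2] is false as stated, so no proof of it at full strength exists. In fixed dimension, its conclusion holds with the original design, smoothness and leaf-size assumptions under any one of the conditions in Theorem 1, and $B\to\infty$ is unnecessary. Theorem 2 shows that the bound on mtry is sharp and that the dimension cannot grow without restriction.

Two limitations remain. The counterexamples use large leaves, as (A4) permits, so they do not settle the case $m\ge3$ without replacement when $k_n$ grows slowly. The rate and variable-importance claims of [2] are also not examined here.
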